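# The Optimal Flat-Top Kernel for Pointwise Estimation of a Band-Limited Density

Claude

*Autonomous unpublished manuscript*

Estimation at a point is considered for a density on $R^d$ whose characteristic function vanishes outside a known symmetric convex body. Politis and Romano (1999) conjectured that the Fourier transform of the best flat-top kernel has unbounded support and negative sidelobes. The question is studied here with worst-case exact mean squared error as the criterion, and with no bound imposed on the transform. There is exactly one best kernel. Its estimator is minimax among unbiased estimators for every sample size $N$, and asymptotically minimax among all estimators. Its transform always has unbounded support and, for balls and cubes of every dimension, it is not nonnegative. For the interval $[-B,B]$ the kernel is found in closed form. Its transform carries point masses that alternate in sign and decay geometrically, and the minimax risk is asymptotic to $(3+2\sqrt3)B^2/(48\pi^2N)$. For the cube, an explicit product kernel is optimal up to a factor $1+O(0.81^d)$, whereas requiring the transform to be nonnegative, or to vanish outside a fixed multiple of the cube, costs a factor exponential in $d$.

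AMS subject classifications: primary: 62G07; secondary: 62C20, 42A05.

Key words and phrases: band-limited density; exact constant; flat-top kernel; Fourier transform; mean squared error; minimax estimation; unbiased estimation.

## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be a random sample from a density $f$ on $R^d$, with characteristic function $\phi(s)=\int e^{i(s\cdot y)}f(y)\,dy$. Assume that $\phi$ vanishes outside a known compact, convex, origin-symmetric set $K$ with nonempty interior. If the Fourier transform $\lambda$ of a square integrable kernel $\Lambda$ equals one on $K$, then

$$\hat f(x)=\frac1N\sum_{i=1}^N\Lambda(x-X_i)\tag{1}$$

is unbiased for $f(x)$, and its Mean Squared Error (MSE) is $O(1/N)$. For $l_p$ balls $K$ this is Theorem 3 of Politis and Romano (1999), who call such kernels *flat-top*. We call $\lambda$ the *taper*.

The values of the taper outside $K$ affect the variance but not the bias, so one may ask how they should be chosen. Politis and Romano let $\lambda$ descend to zero on the boundary of $cK$. They recommended a linear descent with $c$ near 2, and a Euclidean ball or a cube for $K$. In their Section 3.3 they also conjectured that, for a criterion such as exact MSE, the optimal taper looks quite different: it should have $c=\infty$, decay quickly, and show small sidelobes of both signs.

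Most earlier optimality results concern the integrated MSE, for which nothing of this kind happens. There the best taper takes values in $[0,1]$; see Watson and Leadbetter (1963) and Cline (1988). Ibragimov and Khas'minskii (1982) proved that the sharp cutoff $c=1$ attains the asymptotic minimax integrated risk $|K|/((2\pi)^dN)$. Efromovich (2008) gives adaptive univariate results, and Glad *et al.* (2007) argue for $c=1$ against the linear taper on the basis of integrated MSE. Devroye (1992) treats the $L_1$ error of flat-top kernels. Likelihood methods for band-limited densities are developed by Agarwal *et al.* (2017) and Agarwal and Agarwal (2026).

For the MSE at a point, sharp asymptotics are known for analytic densities (Golubev and Levit (1996)). In that problem the bandwidth tends to zero, and the leading term of the variance involves $f$ only through $f(x)$. When $K$ is fixed, the whole of $f$ enters the leading term. The theory of linear functionals over convex classes (Donoho and Liu (1991), Juditsky and Nemirovski (2009)) then describes the minimax risk up to a constant factor. To our knowledge, neither the exact constant nor the optimal kernel has been found, even for $d=1$.

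In the present paper the conjecture is read with the worst-case exact MSE as criterion, and the optimization is over all kernels that make (1) unbiased. In this form we prove that $c=\infty$ for every $K$, and that negative sidelobes are necessary for balls and cubes in every dimension. For $d=1$ we solve the problem explicitly, which also confirms the predicted decay and alternation of the sidelobes. The solution departs from the prediction in one respect: the optimal taper contains point masses, so it is not bounded by one as the tapers of Politis and Romano are.

Section 2 gives the definitions and the main results. Section 3 discusses their use and their limitations. The proofs are collected in Section 4.

## 2. THE OPTIMAL FLAT-TOP KERNEL AND ITS SIDELOBES

Write $\tilde g(s)=\int e^{i(s\cdot y)}g(y)\,dy$, and call the support of $\tilde g$ the *spectrum* of $g$. Let $\mathcal B$ be the space of real, continuous, integrable functions with spectrum in $K$. Let $\mathcal F$ be the set of probability densities in $\mathcal B$. No tail or positivity condition is imposed on them.

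DEFINITION. A real measurable function $\Lambda$ is a *flat-top kernel*, written $\Lambda\in\mathcal L$, if

$$\sup_{f\in\mathcal F}\int\Lambda^2f<\infty\qquad\text{and}\qquad\int\Lambda f=f(0)\quad\text{for all }f\in\mathcal F.$$

Kernels that agree almost everywhere are identified.

The class $\mathcal F$ is invariant under translations and under $y\mapsto-y$. The definition therefore says exactly that (1) is unbiased, with bounded variance, over $\mathcal F$. We show in Section 4 that every $\Lambda\in\mathcal L$ is a tempered distribution whose taper $\lambda=\tilde\Lambda$ equals one in the interior of $K$. By Parseval's formula, $\mathcal L$ contains every square integrable real kernel with $\lambda=1$ on $K$. In particular it contains the Dirichlet kernel $D$, whose taper is the indicator of $K$, and all kernels of Politis and Romano whose flat top covers $K$.

At every $x$, the worst-case MSE of (1) over $\mathcal F$ is exactly $W(\Lambda)/N$, where

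$$W(\Lambda)=\sup_{f\in\mathcal F}\Big\{\int\Lambda^2f-f(0)^2\Big\}.\tag{2}$$

Put $V=\inf_{\Lambda\in\mathcal L}W(\Lambda)$. The first theorem shows that minimizing (2) solves the estimation problem itself.

THEOREM 1. *For every $d$ and $K$ there is exactly one $\Lambda^*\in\mathcal L$ with $W(\Lambda^*)=V$. It is even, and it is the ratio of two functions in $\mathcal B$. For every $x$ and $N$, any estimator $T$ that is unbiased for $f(x)$ over $\mathcal F$ satisfies*

$$\sup_{f\in\mathcal F}E_f(T-f(x))^2\ge V/N.$$

*Moreover, with the infimum taken over all estimators,*

$$\lim_{N\to\infty}N\inf_T\sup_{f\in\mathcal F}E_f(T-f(x))^2=V.$$

*Remark 1.* The proof combines two known ideas. One is the convex duality behind the work of Donoho and Liu (1991) and Juditsky and Nemirovski (2009). The other is the projection that defines an efficient influence function; cf. Bickel *et al.* (1993).

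The next theorem is the assertion $c=\infty$.

THEOREM 2. *Let $d$ and $K$ be arbitrary.*

(a) *The taper $\lambda^*$ of $\Lambda^*$ has unbounded support.*

(b) *Let $\Lambda\in\mathcal L$ be even and square integrable, with a compactly supported taper $\lambda$. There is a real, even, smooth function $\nu$, compactly supported outside the convex hull of the support of $\lambda$, such that the taper $\lambda+t\nu$ has a strictly smaller value of $W$ for every $0<t\le1$.*

*Remark 2.* If $\lambda$ is continuous and $|\lambda|\le1$, the same is true of $\lambda+t\nu$ for small $t$. Thus no finite $c$ is optimal even within the original family of Politis and Romano.

We now give the solution for $d=1$ and $K=[-B,B]$. Set $M=B/(2\pi)$, which is the largest possible value of a density in $\mathcal F$ (Boas and Kac (1945)). Let

$$j_0(z)=\frac{\sin z}{z},\qquad j_1(z)=-j_0'(z)=\frac{\sin z-z\cos z}{z^2}.$$

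For $\tau>0$ and $z=By/2$ define

$$\Lambda_\tau(y)=M\,\frac{j_0(z)^2+\tau\,j_1(z)\,z^{-1}\cos z}{j_0(z)^2+\tau^2j_1(z)^2},\qquad f_\tau(y)=M\,\frac{j_0(z)^2+\tau^2j_1(z)^2}{1+\tau^2/3}.\tag{3}$$

THEOREM 3. *Let $d=1$ and $K=[-B,B]$.*

(a) *Each $\Lambda_\tau$ is a bounded flat-top kernel, and for every $f\in\mathcal F$,*

$$\int\Lambda_\tau^2f=\frac{M^2}{2\tau}+\Big(1+\frac\tau6-\frac1{2\tau}\Big)Mf(0).\tag{4}$$

(b) *The optimal kernel is $\Lambda^*=\Lambda_{\sqrt3}$, the density $f_{\sqrt3}$ is least favorable at $x=0$, and*

$$V=\Big(\frac14+\frac1{2\sqrt3}\Big)M^2=\frac{3+2\sqrt3}{48\pi^2}\,B^2.\tag{5}$$

*With this kernel, for every $f\in\mathcal F$, every $x$ and every $N$,*

$$MSE(\hat f(x))=\frac1N\Big[f(x)\big(M-f(x)\big)+\frac{M^2}{2\sqrt3}\Big].\tag{6}$$

(c) *The taper of $\Lambda_\tau$ is the finite signed measure*

$$\lambda_\tau=\ell_\tau(s)\,ds-\frac B{1+\tau}\sum_{k\ne0}\Big(\frac{1-\tau}{1+\tau}\Big)^{|k|-1}\delta_{kB}.\tag{7}$$

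*Here $\delta_a$ is the unit mass at $a$, $\ell_\tau=1$ on $(-B,B)$, and $\int e^{\eta|s|}\ell_\tau(s)^2\,ds<\infty$ for some $\eta>0$.*

*Remark 3.* For the optimal kernel, the masses at $\pm B,\pm2B,\pm3B,\dots$ are approximately $-0.366B,\ +0.098B,\ -0.026B,\dots$. They alternate in sign and shrink by the factor $2-\sqrt3$.

*Remark 4.* Although $\mathcal F$ is infinite-dimensional, the exact MSE in (6) depends on $f$ only through the number being estimated. It is a binomial variance plus a constant.

The coefficient of $f(0)$ in (4) vanishes at $\tau_0=2\sqrt3-3$. This makes $\Lambda_{\tau_0}$ the right factor for a product kernel. Put

$$\kappa=\frac1{2\tau_0}=\frac12+\frac1{\sqrt3}=1.0773\ldots,\qquad\Lambda^\otimes(y)=\prod_{j=1}^d\Lambda_{\tau_0}(y_j).$$

THEOREM 4. *Let $K=[-B,B]^d$, $d\ge1$, and $M=B/(2\pi)$.*

(a) *$\Lambda^\otimes\in\mathcal L$, and $\int(\Lambda^\otimes)^2f=\kappa^dM^{2d}$ for every $f\in\mathcal F$. It is the unique minimizer of $\sup_{f\in\mathcal F}\int\Lambda^2f$ over $\mathcal L$, and*

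$$(1-0.81^d)\,\kappa^dM^{2d}\le V\le W(\Lambda^\otimes)\le\kappa^dM^{2d}.\tag{8}$$

(b) *For every $1\le c<\infty$ there is a number $\kappa_c>\kappa$, depending only on $c$, such that $W(\Lambda)\ge(\kappa_c^d-1)M^{2d}$ for every $\Lambda\in\mathcal L$ whose taper is supported in $cK$.*

(c) *If $\Lambda\in\mathcal L$ has a nonnegative taper, then $W(\Lambda)\ge((5/3)^d-1)M^{2d}$.*

Here and below, a nonnegative taper means a nonnegative distribution, that is, a positive measure.

*Remark 5.* Suppose the number of observations is Poisson with known mean $N$, and the sum in (1) is still divided by $N$. The MSE at the origin is then $N^{-1}\int\Lambda^2f$. In that model $\Lambda^\otimes$ is the exactly optimal flat-top kernel in every dimension.

The last theorem establishes negative sidelobes for both shapes of flat top recommended by Politis and Romano.

THEOREM 5. *If $K$ is a cube or a Euclidean ball, in any dimension $d\ge1$, then the optimal taper $\lambda^*$ is not nonnegative.*

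By a linear change of variables, the same holds for parallelepipeds and ellipsoids.

## 3. DISCUSSION AND PRACTICAL COMMENTS

### 3.1. *Why Sidelobes Help*

The errors of the sample characteristic function at frequencies $s$ and $t$ have covariance $N^{-1}(\phi(s-t)-\phi(s)\overline{\phi(t)})$. Outside $K$ the sample characteristic function is pure noise, but this noise is correlated with the noise inside $K$, and so it can be used to cancel some of it. Doing so brings in new noise, which is in turn correlated with frequencies farther out. Theorem 2 says that the process never terminates. The integrated MSE involves only the terms with $s=t$, which is why it cannot detect the effect.

### 3.2. *The Size of the Gain and the Role of the Dimension*

For the cube, the recommended kernel of Politis and Romano is the product of univariate kernels with linear taper and $c=2$. We show after the proof of Theorem 4 that it has

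$$W\ge\big((38/15)^d-1\big)M^{2d}.\tag{9}$$

Table I compares this bound with (5), (8) and Theorem 4(c).

TABLE I

Bounds on $W/M^{2d}$ for the Cube $[-B,B]^d$

| $d$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\Lambda_{\sqrt3}$ ($d=1$) or $\Lambda^\otimes$ ($d\ge2$), at most | 0.539 | 1.17 | 1.26 | 1.46 | 2.11 |
| Any nonnegative taper, at least | 0.666 | 1.77 | 3.62 | 11.8 | 164 |
| Linear product taper with $c=2$, at least | 1.53 | 5.41 | 15.2 | 103 | 10886 |

Politis and Romano observed in their Remark 5 that the rate $1/N$ does not involve $d$. Theorems 1 and 4 show how the constant does. On the scale $M^{2d}$, the best constant for any estimator, as $N\to\infty$ with $d$ fixed, grows like $1.077^d$. With $\Lambda^\otimes$, ten dimensions cost only a factor of about two on this scale. The recommended kernel then needs more than 5000 times as many observations for the same worst-case MSE.

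### 3.3. *Choosing $\tau$, and Confidence Intervals*

Let $d=1$. Each $\Lambda_\tau$ is optimal at one level of the density. Given $0<t<M$, take $\tau=\sqrt{3(M-t)/t}$, so that $f_\tau(0)=t$. By (4) and by (18) below, $\Lambda_\tau$ minimizes over $\mathcal L$ the worst-case MSE on $\{f\in\mathcal F:f(x)=t\}$. The minimum is

$$\frac1N\Big[t(M-t)+M\sqrt{t(M-t)/3}\Big].$$

Formula (6) gives confidence intervals without any variance estimate. If $z_\alpha$ is the upper $\alpha/2$ normal quantile, the set

$$\Big\{t\in[0,M]:\ N(\hat f(x)-t)^2\le z_\alpha^2\Big(t(M-t)+\frac{M^2}{2\sqrt3}\Big)\Big\}$$

covers $f(x)$ with probability $1-\alpha+O(N^{-1/2})$, uniformly in $f\in\mathcal F$ and $x$. This follows from the Berry–Esseen theorem, since the kernel is bounded and its variance is bounded below.

### 3.4. *Limitations*

The results concern pointwise worst-case risk with $K$ known and fixed. The kernels $\Lambda_\tau$ are asymptotically periodic and do not decay, so their variance stays bounded away from zero in the tails of $f$. They are therefore unsuitable for integrated loss. They are also not meant for the regime $B\to\infty$ with $f$ fixed, where the variance for fixed $\tau$ has order $B^2/N$ rather than $B/N$.

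The proof of Theorem 1 shows that $V$ is approached by square integrable kernels with compactly supported tapers. For $d=1$ these tapers cannot remain uniformly bounded. Indeed, by (15) and (18), any minimizing sequence converges to $\Lambda^*$ as a tempered distribution, and $\lambda^*$ has point masses. We do not identify the optimum under the extra constraint $|\lambda|\le1$. Also left open are the exact value of $V$ and the decay of $\lambda^*$ for $d\ge2$, and the extension of Theorem 5 to other convex bodies.

## 4. TECHNICAL PROOFS

We begin with some notation and two lemmas. Let $Q=[0,1]^d$. Fix a Schwartz density $\psi\in\mathcal F$ that is positive on $Q$. For example, normalize the square of a function whose transform is smooth, even, nonnegative and supported in a sufficiently small ball. Put

$$\mathcal G=\Big\{g\in\mathcal B:\ g\ge0,\ \int g\le1\Big\},\qquad\Phi(\Lambda,g)=\int\Lambda^2g-g(0)^2.$$

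By Fourier inversion, the members of $\mathcal G$ are real analytic, bounded by $D(0)$, and uniformly Lipschitz. A locally uniform limit of such functions has integral at most one by Fatou's lemma. It has spectrum in $K$, because the convergence also holds in the sense of tempered distributions. Hence the convex set $\mathcal G$ is compact under locally uniform convergence.

Testing (2) on the translates of $\psi$ gives, for $\Lambda\in\mathcal L$,

$$\sup_a\int_{a+Q}\Lambda^2\le\frac{W(\Lambda)+D(0)^2}{\min_Q\psi}.\tag{10}$$

In particular $\Lambda$ is tempered.

LEMMA 1. *Let $g\in\mathcal B$ and $\Lambda\in\mathcal L$.*

(i) *$\sum_{n\in Z^d}\sup_{n+Q}|g|<\infty$, and $|g|\le Aw$ for some $A<\infty$ and $w\in\mathcal F$.*

(ii) *$\int\Lambda g=g(0)$. Consequently $\lambda=1$ in the interior of $K$.*

(iii) *$W(\Lambda)=\sup_{\mathcal G}\Phi(\Lambda,\cdot)\ge\psi(0)^2/4$.*

*Proof.* We have $g=g*\chi$ for a Schwartz function $\chi$ with $\tilde\chi=1$ on $K$. The sum in (i) is therefore at most $\|g\|_1\sup_a\sum_n\sup_{n+Q}|\chi(\cdot-a)|$, which is finite. The function $\sum_n(\sup_{n+Q}|g|)\,\psi(\cdot-n)$ belongs to $\mathcal B$, and a multiple of it dominates $|g|$. This proves (i).

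Since $g=(g+Aw)-Aw$, the set $\mathcal F$ spans $\mathcal B$. This gives (ii).

For (iii), let $g\in\mathcal G$ and put $f_a=g+(1-\int g)\,\psi(\cdot-a)\in\mathcal F$. Then $\int\Lambda^2f_a\ge\int\Lambda^2g$, and $f_a(0)\to g(0)$ as $|a|\to\infty$. Thus $W(\Lambda)\ge\Phi(\Lambda,g)$. Finally, take $g=\psi/2$ and use $\int\Lambda^2\psi\ge\psi(0)^2$. Q.E.D.

For a compact symmetric set $C\supset K$, let $\mathcal V_C$ be the space of real Schwartz functions whose transforms are compactly supported outside $C$. Adding a member of $\mathcal V_C$ to a flat-top kernel gives a flat-top kernel. If $g\in\mathcal G$ and $u\in L^2(g)$ is real, then $ug$ is integrable, and

$$u\perp\mathcal V_C\ \text{ in }L^2(g)\quad\Longleftrightarrow\quad ug\text{ has spectrum in }C.\tag{11}$$

LEMMA 2. *If $\Lambda\in\mathcal L$ is square integrable, there is a nonzero $g\in\mathcal G$ such that*

$$\inf_{v\in\mathcal V_C}W(\Lambda+v)=\inf_{v\in\mathcal V_C}\Phi(\Lambda+v,g).$$

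*Proof.* The function $\Phi(\Lambda+v,g)$ is convex and continuous in $v$. It is concave in $g$, and it is continuous in $g$ by dominated convergence. Since $\mathcal G$ is compact and convex, the minimax theorem of Sion (1958) allows $\inf_v$ and $\sup_g$ to be interchanged. The function $\inf_v\Phi(\Lambda+v,\cdot)$ is upper semicontinuous, so it attains its supremum. By Lemma 1(iii) the common value is positive, so the maximizer is not zero. Q.E.D.

*Proof of Theorem 1.* Apply Lemma 2 with $\Lambda=D$ and $C=K$. Denote the resulting function by $g^*$ and the common value by $V_0$, and put $\theta=g^*(0)$. Clearly $V\le V_0$.

Let $u$ be the element of least norm in the closure of $D+\mathcal V_K$ in $L^2(g^*)$. Then $\|u\|^2=V_0+\theta^2$ and $u\perp\mathcal V_K$. By (11), $G=ug^*$ has a version in $\mathcal B$. Since $D-u$ lies in the closure of $\mathcal V_K$,

$$G(0)=\int DG=\langle D,u\rangle=\|u\|^2=V_0+\theta^2.\tag{12}$$

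For any $\Lambda\in\mathcal L$, Lemma 1(ii) gives $\langle\Lambda,u\rangle=\int\Lambda G=G(0)=\|u\|^2$. Therefore

$$W(\Lambda)\ge\Phi(\Lambda,g^*)=V_0+\int(\Lambda-u)^2g^*.\tag{13}$$

It follows that $V=V_0$. The analytic function $g^*$ is positive almost everywhere, so the only possible minimizer is $u=G/g^*$.

To see that a minimizer exists, take $\Lambda_n\in\mathcal L$ with $W(\Lambda_n)\to V$. By (10), a subsequence converges weakly in $L^2$ on every bounded set to some $\Lambda^*$. Let $f\in\mathcal F$. By (10) and Lemma 1(i), the tails of $\int\Lambda_nf$ are small uniformly in $n$, so $\int\Lambda^*f=f(0)$. Weak lower semicontinuity gives $\int(\Lambda^*)^2f\le V+f(0)^2$. Thus $\Lambda^*\in\mathcal L$ is optimal and equals $G/g^*$. Its reflection is also optimal, so it is even.

For the lower bounds we may take $x=0$. Choose $w\in\mathcal F$ with $|G|\le Aw$. For $0<\varepsilon<1$ and $a\in R^d$ put

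$$p_0=(1-\varepsilon)\Big[g^*+\Big(1-\int g^*\Big)\psi(\cdot-a)\Big]+\varepsilon w,\qquad H=G-\theta p_0.$$

Since $\int G=\int\Lambda^*g^*=\theta$, we have $\int H=0$. Also $|H|\le A'p_0$ for some $A'$. Hence $p_t=p_0+tH\in\mathcal F$ for $|t|\le1/A'$. Moreover,

$$H(0)=V+\theta^2-\theta p_0(0),\qquad I:=\int\frac{H^2}{p_0}=\int\frac{G^2}{p_0}-\theta^2\le\frac{V+\theta^2}{1-\varepsilon}-\theta^2.$$

Given $\gamma>0$, we can therefore take $\varepsilon$ small and $|a|$ large so that $H(0)^2/I\ge V-\gamma$.

If $T$ is unbiased, the Cauchy–Schwarz inequality gives

$$t^2H(0)^2\le Var_{p_0}(T)\,\big((1+t^2I)^N-1\big).$$

Letting $t\to0$ yields $Var_{p_0}(T)\ge(V-\gamma)/N$.

For arbitrary $T$, fix $0<\delta<1/A'$. On $|t|\le\delta$ the Fisher information of $p_t$ is at most $I/(1-A'\delta)$. The van Trees inequality (Gill and Levit (1995)), with prior density $\delta^{-1}\cos^2(\pi t/2\delta)$, gives

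$$\sup_{|t|\le\delta}E_{p_t}(T-p_t(0))^2\ge\frac{H(0)^2}{NI/(1-A'\delta)+\pi^2/\delta^2}.$$

Multiply by $N$, and let $N\to\infty$, $\delta\to0$ and $\gamma\to0$ in that order. The matching upper bound is attained by $\Lambda^*$. Q.E.D.

*Proof of Theorem 2.* We use the Titchmarsh–Lions theorem (Hörmander (1990, Theorem 4.3.3)): for two compactly supported distributions, the convex hull of the support of their convolution is the sum of the convex hulls of their supports.

Suppose that $\Lambda\in\mathcal L$ has a compactly supported taper, and let $C$ be the convex hull of its support. Then $C$ is symmetric and contains $K$. If $g\in\mathcal G$ is nonzero, then $\tilde g(0)>0$, so the spectrum of $g$ contains a ball about the origin. The transform of $\Lambda g$ is $(2\pi)^{-d}\lambda*\tilde g$. Hence

$$\text{the spectrum of }\Lambda g\text{ is not contained in }C.\tag{14}$$

Since $\Lambda^*g^*=G$ has spectrum in $K$, part (a) follows.

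For (b), suppose that no $v\in\mathcal V_C$ reduces $W(\Lambda)$. With $g$ from Lemma 2,

$$\Phi(\Lambda,g)\le W(\Lambda)=\inf_{v\in\mathcal V_C}\Phi(\Lambda+v,g).$$

Then $\Lambda\perp\mathcal V_C$ in $L^2(g)$, which contradicts (11) and (14). So $W(\Lambda+v)<W(\Lambda)$ for some $v\in\mathcal V_C$. Because $W$ is convex and invariant under reflection, we may replace $v$ by its even part, and then by $tv$ for any $0<t\le1$. Take $\nu=\tilde v$. Q.E.D.

*Proof of Theorem 3.* By scaling we may take $B=2$, so that $z=y$ and $M=1/\pi$. Define

$$E=j_0+i\tau j_0',\qquad h_0(z)=-\frac{ie^{iz}}z,\qquad U=\frac{h_0}{E}.$$

We have $h_0=j_0+in_0$, where $n_0(z)=-z^{-1}\cos z$. On the real line, therefore,

$$\Lambda_\tau=M\operatorname{Re}U,\qquad f_\tau=\frac{M|E|^2}{1+\tau^2/3}.$$

Working with a weight $|E|^{-2}$, where $E$ has no zeros in a half-plane, is the classical device of Bernstein and Szegő. Its version for entire functions is the subject of de Branges (1968). What we need is proved directly.

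*Step 1: the function $U$.* The function $E$ has no real zeros, because the zeros of $j_0$ are simple. For $\operatorname{Im}z>0$, the symmetric sum $j_0'/j_0=\sum_{k\ne0}(z-k\pi)^{-1}$ has negative imaginary part, whereas $E(z)=0$ would require $j_0'/j_0=i/\tau$. So $E$ has no zeros in the closed upper half-plane.

Put $r=(1-\tau)/(1+\tau)$, so that $|r|<1$. From $zE(z)=\sin z+i\tau\cos z-i\tau j_0(z)$ we get

$$e^{iz}zE(z)=\frac{i(1+\tau)}2\big(1-re^{2iz}\big)+O(1/|z|)\qquad(|z|\to\infty),\tag{15}$$

uniformly in each half-plane $\operatorname{Im}z\ge-\eta$. If $|r|e^{2\eta}<1$, the main term is bounded away from zero there, so $E$ has only finitely many zeros in that half-plane. After decreasing $\eta>0$ it has none. In this half-plane $U$ is holomorphic except at $0$, and

$$U(z)=e^{2iz}\Big[-\frac2{1+\tau}\cdot\frac1{1-re^{2iz}}+O(1/|z|)\Big]\qquad(|z|\to\infty).\tag{16}$$

Near zero $E(z)=1-i\tau z/3+O(z^2)$, so

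$$U(z)=-\frac iz+1+\frac\tau3+O(z).\tag{17}$$

In particular $\operatorname{Re}U$ is bounded on the real line.

*Step 2: a contour integral.* Let $R$ be holomorphic near the closed upper half-plane, except at $0$, where $R(z)=-i\beta/z+O(1)$ with $\beta$ real. Suppose that $R(z)=O(|e^{2iz}|)$ as $|z|\to\infty$ in that half-plane. We claim that

$$\int g\operatorname{Re}R=\pi\beta\,g(0)\qquad\text{for all }g\in\mathcal B.$$

By Fourier inversion, $g$ is entire and $e^{2iz}g(z)$ is bounded in the upper half-plane. For $\varepsilon>0$, the function $R(z)g(z)(1-i\varepsilon z)^{-2}$ is thus $O(|z|^{-2})$ there. Integrate it along a large semicircular contour indented at $0$. Its principal value integral over the real line equals $\pi i$ times its residue at $0$, that is, $\pi\beta g(0)$. Now let $\varepsilon\to0$, using the integrability of $g$, and take real parts. This proves the claim.

Taking $R=U$ and $\beta=1$ gives $\int\Lambda_\tau g=g(0)$. Hence $\Lambda_\tau\in\mathcal L$.

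*Step 3: the second moment.* For real $z$ we have $j_0n_0'-j_0'n_0=z^{-2}=|h_0|^2$. Since $h_0+i\tau h_0'=E+i(n_0+i\tau n_0')$, it follows that

$$\operatorname{Re}\frac{h_0+i\tau h_0'}{E}=1-\frac{\tau(j_0n_0'-j_0'n_0)}{|E|^2}=1-\tau|U|^2.$$

Also $h_0'=(i-1/z)h_0$, so the left side is $\operatorname{Re}[U(1-\tau-i\tau/z)]$. Substituting for $|U|^2$ in $(\operatorname{Re}U)^2=\frac12|U|^2+\frac12\operatorname{Re}(U^2)$ gives

$$(\operatorname{Re}U)^2=\frac1{2\tau}+\operatorname{Re}R,\qquad R=\frac U2\Big(U+\frac iz+1-\frac1\tau\Big).$$

By (17), the last factor is regular at $0$, with value $2+\tau/3-1/\tau$. By (16), $R=O(|e^{2iz}|)$ at infinity. Step 2 therefore applies with $\beta=1+\tau/6-1/(2\tau)$. Multiplying by $M^2$ and using $\pi M=1$ gives (4).

*Step 4: optimality.* The functions $j_0$ and $j_1$ have spectrum $[-1,1]$, and Parseval's formula gives $\int j_0^2=\pi$ and $\int j_1^2=\pi/3$. Hence $f_\tau\in\mathcal F$, and $f_\tau(0)=3M/(3+\tau^2)$.

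The product $G_\tau=\Lambda_\tau f_\tau$ is a constant multiple of $j_0^2+\tau(j_1/z)\cos z$. This is an entire function of exponential type at most 2, and it is $O(z^{-2})$ on the real line. By the Paley–Wiener theorem, $G_\tau\in\mathcal B$. Lemma 1(ii) then gives $\int(\Lambda-\Lambda_\tau)\Lambda_\tau f_\tau=0$ for every $\Lambda\in\mathcal L$, and so

$$\int\Lambda^2f_\tau=\int\Lambda_\tau^2f_\tau+\int(\Lambda-\Lambda_\tau)^2f_\tau.\tag{18}$$

For $\tau=\sqrt3$ we have $\beta=1$, and (4) becomes (6). The right side of (6) is largest when $f(x)=M/2$, and $f_{\sqrt3}(0)=M/2$. Consequently, for every $\Lambda\in\mathcal L$,

$$W(\Lambda)\ge\Phi(\Lambda,f_{\sqrt3})\ge\Phi(\Lambda_{\sqrt3},f_{\sqrt3})=W(\Lambda_{\sqrt3})=\frac{M^2}4+\frac{M^2}{2\sqrt3}.$$

This proves (b).

*Step 5: the taper.* The function $\frac12\big(U(z)+\overline{U(\bar z)}\big)$ extends $\operatorname{Re}U$ holomorphically to the strip $|\operatorname{Im}z|\le\eta$, because the poles at $0$ cancel. By (16),

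$$\Lambda_\tau(z)=-\frac{2M}{1+\tau}\sum_{k\ge1}r^{k-1}\cos2kz+\rho(z),$$

where $\rho$ is holomorphic and $O(1/(1+|z|))$ in the strip. Shifting the line of integration and applying Plancherel's theorem shows that $e^{\eta|s|}\tilde\rho(s)$ is square integrable. The transform of $\cos2kz$ is $\pi(\delta_{2k}+\delta_{-2k})$, and $2\pi M=B$. This gives (7) with $\ell_\tau=\tilde\rho$. Finally, $\ell_\tau=1$ on $(-B,B)$ by Lemma 1(ii). Q.E.D.

The remaining proofs use a comparison for nonnegative tapers. Let $\mathcal Q$ be the set of complex functions $q$ with $\|q\|_2=1$ and spectrum in $K/2$. Note that $|q|^2\in\mathcal F$ for every $q\in\mathcal Q$.

LEMMA 3. *If $\Lambda\in\mathcal L$ has a nonnegative taper, $q\in\mathcal Q$, and $\tilde q\ge0$, then $\|\Lambda q\|_2\ge\|Dq\|_2$.*

*Proof.* The measure $\lambda$ dominates Lebesgue measure on $K$. If $\tilde q$ is smooth, then $\lambda*\tilde q\ge1_K*\tilde q\ge0$, and Plancherel's theorem gives the claim. By the definition of $\mathcal L$, multiplication by $\Lambda$ or by $D$ is a bounded operator on the square integrable functions with spectrum in $K/2$. The general case follows by approximating $\tilde q$ in $L^2$. Q.E.D.

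*Proof of Theorem 4.* (a) Let $g\in\mathcal B$. By Lemma 1(i) and Fourier inversion, every section $g(\cdot,y_2,\dots,y_d)$ is integrable with spectrum in $[-B,B]$. Likewise $g(0,\cdot)$ and $\int g(y_1,\cdot)\,dy_1$ are integrable with spectrum in $[-B,B]^{d-1}$. We may therefore apply Theorem 3(a), extended by linearity, one variable at a time. For $f\in\mathcal F$ this gives

$$\int\Lambda^\otimes f=f(0),\qquad\int(\Lambda^\otimes)^2f=(\kappa M^2)^d.$$

Let $f^\otimes(y)=\prod_jf_{\tau_0}(y_j)$. Then $\Lambda^\otimes f^\otimes=\prod_jG_{\tau_0}(y_j)\in\mathcal B$. As in (18), every $\Lambda\in\mathcal L$ satisfies

$$\int\Lambda^2f^\otimes=(\kappa M^2)^d+\int(\Lambda-\Lambda^\otimes)^2f^\otimes.$$

This proves that $\Lambda^\otimes$ is the unique minimizer. It also proves (8), because $f_{\tau_0}(0)=M(2+\sqrt3)/4$ and $((2+\sqrt3)/4)^2<0.81\kappa$.

(b) By scaling, take $B=2$. Since $\tau_0\ne1$, formula (7) shows that $\lambda_{\tau_0}$ has unbounded support. Hence there is a univariate $v\in\mathcal V_{[-cB,cB]}$ with $\int\Lambda_{\tau_0}v<0$. By (15), $1/f_{\tau_0}(y)=O(1+y^2)$, so $\int v^2/f_{\tau_0}<\infty$. For small $\varepsilon>0$, the function $J=G_{\tau_0}+\varepsilon v$ therefore satisfies

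$$\int\frac{J^2}{f_{\tau_0}}=\kappa M^2+2\varepsilon\int\Lambda_{\tau_0}v+\varepsilon^2\int\frac{v^2}{f_{\tau_0}}=:\kappa'M^2,\qquad0<\kappa'<\kappa.$$

Expand $\prod_jJ(y_j)$. Every term $T$ other than $\prod_jG_{\tau_0}(y_j)$ is integrable and has compact spectrum disjoint from $cK$. Choose an even Schwartz function $\chi$ with $\tilde\chi=1$ near $cK$ and $\tilde\chi=0$ on that spectrum. Then $\Lambda=\Lambda*\chi$ and $\chi*T=0$. So $\int\Lambda T=0$ by Fubini's theorem, which applies because of (10). Thus

$$\int\Lambda(y)\prod_jJ(y_j)\,dy=G_{\tau_0}(0)^d=(\kappa M^2)^d.$$

The Cauchy–Schwarz inequality now gives $\int\Lambda^2f^\otimes\ge(\kappa^2/\kappa')^dM^{2d}$. Since $f^\otimes(0)\le M^d$, the claim holds with $\kappa_c=\kappa^2/\kappa'$.

(c) Let $q(y)=\prod_j\sqrt M\,j_0(By_j/2)$. Then $\tilde q=M^{-d/2}1_{K/2}$, $q\in\mathcal Q$, and $q(0)^2=M^d$. For $d=1$, the transform of $Dq$ is $\sqrt M$ times a trapezoid of height one, whose top and two ramps each have horizontal length $B$. Hence

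$$\|Dq\|_2^2=\frac{MB}{2\pi}\Big(1+\frac23\Big)=\frac53M^2.$$

In dimension $d$ we get the $d$th power of this number. By Lemma 3, $W(\Lambda)\ge\Phi(\Lambda,q^2)\ge((5/3)^d-1)M^{2d}$. Q.E.D.

To obtain (9), use the same $q$. For the univariate linear taper with $c=2$, the transform of $\Lambda q$ is $\sqrt M$ times the moving average of $\lambda$ over intervals of length $B$. This average equals one for $|s|\le B/2$. At $|s|=B(\frac12+t)$ it equals $1-t^2/2$ for $0\le t\le1$, and $(2-t)^2/2$ for $1\le t\le2$. Thus

$$\|\Lambda q\|_2^2=M^2\Big[1+2\Big(\frac{43}{60}+\frac1{20}\Big)\Big]=\frac{38}{15}M^2,$$

and (9) follows by taking products.

*Proof of Theorem 5.* For the cube, compare Theorem 4(c) with (5) and (8). When $d=1$ we have $2/3>1/4+1/(2\sqrt3)$, and when $d\ge2$ we have $(5/3)^d-1>\kappa^d$. So no nonnegative taper is optimal.

Now let $K$ be a Euclidean ball, of radius one without loss of generality, and let $d\ge2$. Suppose that $\lambda^*\ge0$. We will show that $D$ is then optimal, contrary to Theorems 1 and 2(a).

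Put $m=|K/2|/(2\pi)^d$. By the Cauchy–Schwarz inequality, $|q(0)|^2\le m$ for $q\in\mathcal Q$. We use the representation of Rudin (1970), in the form without smoothness assumptions given by Ehm *et al.* (2004). It states that a radial characteristic function vanishing outside $K$ is a uniformly convergent sum of autocorrelations of square integrable functions vanishing outside $K/2$. Equivalently, every radial $f\in\mathcal F$ can be written as

$$f=\sum_ka_k|q_k|^2,\qquad q_k\in\mathcal Q,\quad a_k\ge0,\quad\sum_ka_k=1.\tag{19}$$

Averaging $f\in\mathcal F$ over rotations changes neither $f(0)$ nor $\int D^2f$. In particular $f(0)\le m$ for all $f\in\mathcal F$.

Let $g^*$, $G$ and $\theta=g^*(0)$ be as in the proof of Theorem 1. Then $\theta\le m$. We claim that

$$2\theta\le2^{(d-1)/2}m.\tag{20}$$

This is immediate if $d\ge3$ or $\theta=0$. Let $d=2$ and $\theta>0$. Then $\Lambda^*=G/g^*$ is continuous near $0$. Integrating it against Gaussian densities that concentrate at $0$, and using (10) and $\lambda^*\ge0$, gives $\Lambda^*(0)\ge|K|/(2\pi)^2=4m$. By (12),

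$$V=\theta\Lambda^*(0)-\theta^2\ge\theta(4m-\theta).$$

On the other hand, the disc lies in $[-1,1]^2$, so Theorem 4(a) gives

$$V\le\kappa^2(2\pi)^{-4}=(4\kappa/\pi)^2m^2<2m^2.$$

The function $\theta(4m-\theta)$ increases on $[0,m]$ and exceeds $2m^2$ at $\theta=m/\sqrt2$. This proves (20).

Next, for $q\in\mathcal Q$,

$$\|Dq\|_2^2-2\theta|q(0)|^2=\frac1{(2\pi)^{2d}}\int_{K/2}\int_{K/2}\Big[\frac{|K\cap(K+s-t)|}{(2\pi)^d}-2\theta\Big]\tilde q(s)\overline{\tilde q(t)}\,ds\,dt.\tag{21}$$

Here $\|s-t\|_2\le1$, and the intersection of the two balls is smallest when their centers are at distance one. In that case, its cross-section at distance $b\le\frac12$ from the midpoint of the centers has squared radius

$$\big(\tfrac12-b\big)\big(\tfrac32+b\big)\ge2\big(\tfrac14-b^2\big).$$

The corresponding cross-section of a ball of radius $\frac12$ has squared radius $\frac14-b^2$. So the intersection has volume at least $2^{(d-1)/2}|K/2|$, and by (20) the bracket in (21) is nonnegative. Consequently (21) does not decrease when $q$ is replaced by the function $q_+\in\mathcal Q$ whose transform is $|\tilde q|$.

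By (13) and Lemma 1(iii), $g^*$ maximizes $\Phi(\Lambda^*,\cdot)$ over $\mathcal G$, with value $V$. Differentiating along the segment from $g^*$ to any $g\in\mathcal G$ gives

$$\int(\Lambda^*)^2g-2\theta g(0)+\theta^2\le V.$$

Apply this to $g=|q_+|^2$ and use Lemma 3. For every $q\in\mathcal Q$ we obtain

$$\|Dq\|_2^2-2\theta|q(0)|^2+\theta^2\le\|\Lambda^*q_+\|_2^2-2\theta|q_+(0)|^2+\theta^2\le V.$$

By (19) and averaging over rotations, every $f\in\mathcal F$ then satisfies

$$\int D^2f-f(0)^2\le\int D^2f-2\theta f(0)+\theta^2\le V.$$

Hence $W(D)\le V$, so $D=\Lambda^*$ by uniqueness. The taper of $D$ has compact support, which contradicts Theorem 2(a). Q.E.D.
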